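# Tight worst-case size bounds for second-order cone formulations of the Euclidean κ-centrum location constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Euclidean κ-centrum location problem with $m$ existing facilities in $\mathbb R^n$ is usually written as a second-order cone program with $m$ cones of dimension $n+1$. The reformulation of Pan and Chen, for example, has $m(n+2)$ variables. In this paper, we determine how far this size can be reduced while the feasible set is still described exactly. Let $d=\min\{m,n\}\ge2$. Our first result is a reformulation of every instance with fewer than $n+m\lceil\log_2d\rceil+5m$ variables. Our second result is an explicit instance that needs at least $n-d+m\ln d$ variables, even if $p$-order cones and three-dimensional exponential and power cones are also allowed. We further show that with at most $m+s$ nonlinear cones, $s\ge1$, the optimal worst-case size is $\Theta(n+m\log d+m\min\{n,m/s\})$. The lower bounds concern the feasible set, or all $m$ centrum objectives taken together. They are not claimed for the objective of one fixed κ.

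*Keywords:* The Euclidean κ-centrum problem; Second-order cone programming; Extended formulation; Lower bound

## 1. Introduction

Let $a_1,\dots,a_m\in\mathbb R^n$ be the positions of $m$ existing facilities with weights $\omega_i>0$, and let

$$f_i(x)=\omega_i\|x-a_i\|,\qquad i=1,2,\dots,m,$$

be their weighted distances to a new facility at $x$. For an integer $\kappa\in[1,m]$, the single-facility Euclidean κ-centrum problem is

$$\min_{x\in\mathbb R^n}\ \Phi_\kappa(x):=\sum_{l=1}^{\kappa}f_{[l]}(x),\tag{1}$$

where $f_{[l]}(x)$ is the $l$th largest of the numbers $f_i(x)$. It is well known [1,13,14,15] that (1) is equivalent to the second-order cone program (SOCP)

$$\min_{x,w,\eta}\ \kappa w+\sum_{i=1}^m\eta_i\qquad\text{s.t.}\quad\omega_i\|x-a_i\|\le\eta_i+w,\quad\eta_i\ge0,\quad i=1,\dots,m.\tag{2}$$

Pan and Chen [15] proposed two approaches to (1). The first minimizes a smoothing function of $n+1$ variables. The second puts (2) in standard primal form, with $m(n+2)$ variables, and minimizes the Fischer–Burmeister merit function [6] of its optimality system. On their largest test problems, both the second approach and an interior point solver ran out of time or memory. The conic models in [1,5,13] also treat each distance separately and so have size of order $mn$. When $n>m$, splitting off the directions normal to the affine hull of the facilities lowers this to $O(n+m^2)$. We know of no earlier exact description of the constraints of (2) whose size is of smaller order for general data.

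The size of conic descriptions of convex sets is the subject of the theory of lifts [12,19]; see the survey [10]. For second-order cones, Fawzi [9] and Saunderson [16] found obstructions to the existence of a lift. Blanco and Martínez-Antón [4] studied minimal representations of a single generalized power cone, with an application to facility location. A tight bound of order $n\log n$ is known for linear lifts of the permutahedron [11], where the lower bound comes from counting faces. For the feasible set of (2), the general bounds from dimension and from chains of faces give only order $m+n$, and we know of no earlier superlinear bound.

The purpose of this paper is to close the gap between these bounds. With $d=\min\{m,n\}$, we show that the optimal worst-case size is $\Theta(n+m\log d)$. The coefficients of $m\ln d$ in our lower and upper bounds are $1$ and $1/\ln2\approx1.44$. The saving requires more than $m$ cones: with only $m$ nonlinear cones, their total dimension in [15] is exactly optimal in the worst case. We also find the trade-off between size and number of cones, up to a constant factor.

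The upper bound comes from sharing cones. The component of $x-a_i$ normal to the affine hull of a group of facilities is the same for every member of the group, so its length needs to be bounded only once. We apply this observation recursively. The resulting nested norms are related to the tower of variables of Ben-Tal and Nemirovski [2], which decomposes one cone, and recursive halving is a familiar way of sharing work among Schur complements (see, e.g., [7]). For the lower bound, we differentiate the slack factorization of [12] twice at a generic point. Local arguments of this kind were used by Scheiderer [17] to disprove representability. In our setting, each cone contributes one low-rank matrix to the Hessians of all the distances. When the facilities lie on a short arc of the moment curve, each facility must receive rank at least $k$ from cones that serve at most $k$ facilities. Summing over $k$ gives a harmonic series.

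The paper is organized as follows. Section 2 constructs the compact reformulation. Section 3 derives the decomposition of Hessians, and Section 4 uses it to prove the lower bounds. Section 5 extends them to the family of all centrum objectives and to several new facilities. Section 6 compares the sizes for the test dimensions of [15], and Section 7 concludes.

Throughout, $m,n\ge2$ and $d=\min\{m,n\}$. Vectors are columns, semicolons denote column concatenation, and $\|\cdot\|$ is the Euclidean norm. The second-order cone in $\mathbb R^k$ is $\mathcal K^k=\{(\xi_1;\xi_2)\in\mathbb R\times\mathbb R^{k-1}:\|\xi_2\|\le\xi_1\}$, and $K^*$ is the dual of a cone $K$. All constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

## 2. Compact second-order cone program reformulation

In this section, we define the size of a formulation and then construct a small one for (2).

A *formulation* of a convex set $C$ is a representation

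$$C=\{\pi(z):Az=b,\ z\in K\},\qquad K=K_1\times\cdots\times K_q\times\mathbb R_+^l,\tag{3}$$

where $\pi$ is affine and each $K_j$ is a closed convex cone of dimension $n_j\ge3$. The data may be arbitrary real numbers. We call $K_1,\dots,K_q$ the *nonlinear cones*. Free variables and copies of $\mathcal K^2\cong\mathbb R^2_+$ are absorbed in the factor $\mathbb R^l_+$. The number of variables and the *nonlinear size* are

$$N=l+\sum_{j=1}^qn_j,\qquad\sigma=\sum_{j=1}^q(n_j-2),$$

so that $N\ge\sigma+2q$. For second-order cones, $\sigma$ is the number of three-dimensional cones produced by the tower of variables [2].

Let $F$ be the feasible set of (2), and let

$$D=\{(x;t)\in\mathbb R^{n+m}:\|x-a_i\|\le t_i,\ i=1,\dots,m\}.$$

The substitution $t_i=(\eta_i+w)/\omega_i$ maps $F$ onto $D$, so every formulation of $F$ gives a formulation of $D$ with the same cones. Conversely, a formulation of $D$ gives one of $F$ if we add $m$ variables $\eta_i\ge0$ and the equations

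$$\omega_1t_1-\eta_1=\cdots=\omega_mt_m-\eta_m,\tag{4}$$

whose common value is $w$. It therefore suffices to study $D$. The reformulation in [15] has $q=m$, $\sigma=m(n-1)$ and $N=m(n+2)$.

A *grouping* is a family $\mathcal G$ of nonempty subsets of $\{1,\dots,m\}$, each of size at most $n$, which contains all singletons and whose members are pairwise nested or disjoint. Its maximal members are the *roots*. Any other member $S$ has a *parent* $P(S)$, the smallest member that strictly contains it.

**Algorithm 1.** Let $a_1,\dots,a_m$ and a grouping $\mathcal G$ be given. For a root $S$, read $V_{P(S)}$ as $\mathbb R^n$.

**For** each $S\in\mathcal G$, parents before children, **do**

1. Choose an affine subspace $V_S\subset V_{P(S)}$ of dimension $|S|-1$ that contains $\{a_i:i\in S\}$, enlarging the affine hull of these points if necessary.
2. Let the columns of $B_S$ be an orthonormal basis of the directions of $V_{P(S)}$ that are orthogonal to $V_S$.

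**End**

Attach to each $S$ a scalar variable $r_S$ and a vector variable $y_S$ with one entry for each column of $B_S$. Consider the system

$$\begin{aligned}
&\|y_S\|\le r_S&&\text{for every root }S,\\
&\|(r'_S;y_S)\|\le r_S,\quad r'_S=r_{P(S)}&&\text{for every other }S\in\mathcal G,\\
&x^{(1)}=\cdots=x^{(m)},&&\text{where }x^{(i)}:=a_i+\sum_{S\ni i}B_Sy_S.
\end{aligned}\tag{5}$$

The $x^{(i)}$ are abbreviations, so the only variables are $r_S$, $r'_S$ and $y_S$.

**Lemma 1.** *For any facilities and any grouping $\mathcal G$, system (5) has the following properties:*

(i) *With $x=x^{(1)}$ and $t_i=r_{\{i\}}$, it is a formulation of $D$ by $|\mathcal G|$ second-order cones.*

(ii) *If $\mathcal G$ has $\nu$ roots and $c_P$ is the number of children of $P$, then*

$$\sigma=\nu n-m+\sum_{P\in\mathcal G,\ |P|\ge2}(c_P-1)|P|,\qquad N=\sigma+2|\mathcal G|.\tag{6}$$

**Proof.** (i) For fixed $i$, the subspaces $V_S$ with $S\ni i$ form a decreasing chain that ends at the point $a_i$. Hence the columns of the matrices $B_S$, $S\ni i$, together form an orthonormal basis of $\mathbb R^n$. If (5) holds, then $t_i\ge0$, and the cone constraints along this chain give

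$$t_i^2\ge\sum_{S\ni i}\|y_S\|^2=\|x^{(i)}-a_i\|^2=\|x-a_i\|^2.$$

Conversely, let $(x;t)\in D$. Put $y_S=B_S^{\mathrm T}(x-a_i)$ with $i\in S$. This does not depend on the choice of $i$, since $a_i-a_{i'}$ is a direction of $V_S$ for $i,i'\in S$. Then $x^{(i)}=x$ for every $i$. The cone constraints hold with $r_{\{i\}}=t_i$ and with $r_S=(\sum_{S'\supseteq S}\|y_{S'}\|^2)^{1/2}$ for $|S|\ge2$.

(ii) The cone of a root $S$ has dimension $n-|S|+2$, and the cone of any other $S$ has dimension $|P(S)|-|S|+2$. The roots partition $\{1,\dots,m\}$ and the children of $P$ partition $P$. Summing gives (6). □

**Theorem 1.** *Let $a_1,\dots,a_m\in\mathbb R^n$ be arbitrary.*

(i) *The set $D$ has a formulation by second-order cones with $\sigma\le n-d+m\log_2d+2m$. It turns (2) into a standard primal SOCP with fewer than $n+m\lceil\log_2d\rceil+5m$ variables and $O(md)$ nonzero entries in the constraint matrix.*

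(ii) *For every integer $s\ge1$, the set $D$ has a formulation by at most $m+s$ second-order cones with*

$$\sigma\le n+m\lceil\log_2d\rceil+m\min\{n,\lceil2m/s\rceil\},\qquad N\le\sigma+4m.$$

**Proof.** Every grouping has at most $2m-1$ members, so $N\le\sigma+4m-2$ by (6).

(i) Take $\nu=\lceil m/n\rceil$ roots of size at most $d$, and split each set into two nearly equal halves until singletons are reached. Each index lies in at most $\lceil\log_2d\rceil$ sets of size at least two. Thus

$$\sigma\le\nu n-m+m\lceil\log_2d\rceil.$$

Here $\nu n-m=n-d$ if $m\le n$, and $\nu n-m<n<m$ otherwise. This gives the bound on $\sigma$ and, after adding the $m$ variables of (4), the bound on the number of variables.

To count nonzeros, we impose $x^{(i)}=x^{(i')}$ only when $i,i'$ are the least elements of two siblings or of two consecutive roots. These pairs connect all indices. For siblings with parent $P$, the terms with $S\supseteq P$ cancel. What remains lies in the direction space of $V_P$ and involves $2(|P|-1)$ variables. In a basis of that space, the equation has at most $2|P|^2$ nonzeros. Since the sizes halve from level to level, the sum of $|P|^2$ over all $P$ is $O(md)$. Equations between roots occur only if $m>n$, and they have at most $2n^2(\nu-1)\le2md$ nonzeros. The remaining equations have $O(m)$ nonzeros.

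(ii) Let $g=\lceil2m/s\rceil$. If $g>n$, use singletons only, which gives $\sigma=m(n-1)$. Otherwise, split the indices into $\lceil m/g\rceil\le\lceil s/2\rceil$ blocks of size at most $g$, and collect the blocks $\lfloor n/g\rfloor$ at a time into roots. Halve the collection of blocks in each root repeatedly until single blocks are reached, and then split each block directly into singletons.

At most $2\lceil s/2\rceil-1\le s$ members are not singletons. Since $g\lfloor n/g\rfloor\ge n/2$, we have $\nu\le2m/n+1$. Each root contains at most $d$ blocks. Therefore (6) gives

$$\sigma\le(n+m)+m\lceil\log_2d\rceil+m(g-1),$$

as required. □

**Remark 1.** The SOCP in Theorem 1(i) has an optimal solution. It also has a strictly feasible point, obtained by enlarging the $r_S$ from the roots downwards and taking $w=0$. Its optimality system is therefore solvable, and the merit function construction of [6,15] applies. The resulting unconstrained problem has $O(n+m\log d)$ unknowns instead of $m(n+2)$.

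## 3. Decomposition of the Hessians

In what follows, we derive a condition that every formulation must satisfy, however it was constructed.

Call (3) *admissible* if each $K_j$ is a $p$-order cone $\{(\xi_1;\xi_2):\|\xi_2\|_p\le\xi_1\}$ with $1<p<\infty$, or a three-dimensional exponential or power cone. The exponents may vary with $j$. In particular, all formulations by second-order cones are admissible. These cones are closed, pointed and full-dimensional, and they have three further properties:

- (a) Every proper face has dimension at most two, and so is linearly isomorphic to a nonnegative orthant.
- (b) If $n_j>3$, then $K_j$ has a unique supporting hyperplane at each nonzero boundary point.
- (c) $K_j$ is definable in the real field with exponentiation.

We use two standard results. First, the structure in (c) is o-minimal [18], so a definable map on an open set is $C^2$ on a dense open subset [8]. For second-order cones, the semialgebraic case of this fact is enough. Second, suppose that an affine subspace $L$ meets the interior of $K$ and that an affine function $\ell$ has minimum $0$ on $L\cap K$. By conic duality [3], there is $y\in K^*$ with $\ell(z)=y^{\mathrm T}z$ for all $z\in L$.

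Let $\rho=(\rho_1,\dots,\rho_q)$ be a list of positive integers. A tuple $(H_1,\dots,H_m)$ of symmetric matrices is *of type* $\rho$ if there are matrices $R_j$ and numbers $c_{ij}$ with

$$H_i=\sum_{j=1}^qc_{ij}R_j,\qquad c_{ij}\ge0,\quad R_j\succeq0,\quad\operatorname{rank}R_j\le\rho_j.\tag{7}$$

This property is preserved when each $H_i$ is multiplied by its own positive scalar.

**Lemma 2.** *The tuples of a given type form a closed set.*

**Proof.** In (7) we may assume $\operatorname{tr}R_j=1$, replacing a zero matrix by a rank-one matrix with zero coefficients. Then $0\le c_{ij}\le\operatorname{tr}H_i$. Along a convergent sequence of tuples, the $R_j$ and $c_{ij}$ therefore have a common convergent subsequence. All conditions in (7) pass to the limit. □

**Lemma 3.** *Let $g_1,\dots,g_m:\mathbb R^n\to\mathbb R$ be convex semialgebraic functions that are $C^2$ on an open set $U$. Suppose that $\{(x;t):g_i(x)\le t_i,\ i=1,\dots,m\}$ has an admissible formulation (3). Then, for every $x\in U$, the tuple $(\nabla^2g_1(x),\dots,\nabla^2g_m(x))$ is of type $(n_1-2,\dots,n_q-2)$.*

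**Proof.** Let $L=\{z:Az=b\}$. In this proof, we regard each factor $\mathbb R_+$ as one more cone $K_j$, with $n_j=1$. Replace $K$ by its smallest face containing $L\cap K$, and work in the span of that face. By (a), this only replaces some factors by orthants, and we may set $R_j=0$ for those factors. Hence we may assume that $L$ meets the interior of $K$.

For $x\in U$, let $z(x)$ be the point of least norm in $L\cap K$ that $\pi$ maps to $(x;g_1(x);\dots;g_m(x))$. By (c), the map $z(\cdot)$ is definable, so it is $C^2$ on a dense open subset of $U$. On a smaller dense open set $U'$, each block $z_j(\cdot)$ locally satisfies one of two alternatives: it is identically zero, or it is nowhere zero and $\theta_j=z_j/\|z_j\|$ has a Jacobian of constant rank. Indeed, the boundary of a closed set is nowhere dense, and the rank of a continuous matrix function is locally constant on a dense open set. By Lemma 2, it suffices to treat a point $\bar x\in U'$.

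Apply conic duality to the composition of $\pi$ with the function $t_i-g_i(\bar x)-\nabla g_i(\bar x)^{\mathrm T}(x-\bar x)$. We obtain vectors $y_{ij}\in K_j^*$ such that

$$g_i(x)-g_i(\bar x)-\nabla g_i(\bar x)^{\mathrm T}(x-\bar x)=\sum_jy_{ij}^{\mathrm T}z_j(x),\qquad x\in U.\tag{8}$$

All terms on the right are nonnegative, and their sum vanishes at $\bar x$. Hence

$$y_{ij}\in Y_j:=\{y\in K_j^*:y^{\mathrm T}z_j(\bar x)=0\}.$$

For $y\in Y_j$, the function $y^{\mathrm T}z_j(x)$ has a minimum at $\bar x$. Its Hessian $M_j(y)$ at $\bar x$ is therefore positive semidefinite, and it depends linearly on $y$. Differentiating (8) twice gives

$$\nabla^2g_i(\bar x)=\sum_jM_j(y_{ij}).\tag{9}$$

If $Y_j=\{0\}$, or if $z_j$ vanishes near $\bar x$, then block $j$ contributes nothing to (9). Otherwise, let $k$ be the rank of the Jacobian of $\theta_j$ near $\bar x$, and let $y\in Y_j$. The function $y^{\mathrm T}\theta_j$ attains its minimum $0$ at $\bar x$. Thus $y$ is orthogonal both to $\theta_j(\bar x)$ and to the range of the Jacobian. These are orthogonal to each other because $\|\theta_j\|=1$. It follows that

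$$k+1+\dim Y_j\le n_j.\tag{10}$$

Moreover, $y^{\mathrm T}z_j$ vanishes on $\{x:\theta_j(x)=\theta_j(\bar x)\}$, which near $\bar x$ is a $C^2$ manifold of codimension $k$. Since $\bar x$ is a critical point, the quadratic form $M_j(y)$ vanishes on the tangent space of this manifold. As $M_j(y)\succeq0$, we get $\operatorname{rank}M_j(y)\le k$.

If $k=0$, the block again contributes nothing. If $k\ge1$, then (10) gives $n_j\ge3$ and $k\le n_j-2$. In this case $Y_j$ is a single ray, by (10) if $n_j=3$ and by (b) if $n_j>3$. Let $R_j=M_j(y)$ for a generator $y$ of this ray. Every $M_j(y_{ij})$ is a nonnegative multiple of $R_j$, so (9) has the form (7). □

## 4. Lower bounds on the size of reformulations

We now construct facilities whose Hessians have no small decomposition. For $i=1,\dots,m$, let

$$\tau_i=\frac{i}{4m^2n},\qquad v_i=(1,\tau_i,\dots,\tau_i^{n-1})^{\mathrm T},\qquad Q_i=I_n-\frac{v_iv_i^{\mathrm T}}{\|v_i\|^2},\tag{11}$$

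and define

$$\Lambda(m,n):=m\sum_{k=1}^{n-1}\frac1{\min\{k,m\}}=n-d+m\sum_{k=1}^{d-1}\frac1k\ \ge\ n-d+m\ln d.$$

**Lemma 4.** *Let $1\le k\le n$. If $h\in\mathbb R^n$ is orthogonal to $k$ of the vectors $v_i$, then $\|(h_1,\dots,h_k)\|\le\|h\|/(2n)$.*

**Proof.** Identify $h$ with the polynomial $h(\xi)=\sum_lh_l\xi^{l-1}$, and measure polynomials by the Euclidean norm of their coefficients. By assumption,

$$h(\xi)=u(\xi)\prod_{i\in T}(\xi-\tau_i)$$

for some polynomial $u$ and some set $T$ of $k$ indices. Multiplication by $\xi$ preserves the norm, and $\sum_i\tau_i\le\gamma:=1/(4n)$. The triangle inequality therefore gives

$$\|h\|\ge\|u\|\prod_{i\in T}(1-\tau_i)\ge(1-\gamma)\|u\|$$

and, after expanding the product,

$$\|h-\xi^ku\|\le\Big(\prod_{i\in T}(1+\tau_i)-1\Big)\|u\|\le(e^\gamma-1)\|u\|.$$

The first $k$ coefficients of $\xi^ku$ vanish, and $(e^\gamma-1)/(1-\gamma)\le2\gamma$ for $\gamma\le1/8$. The conclusion follows. □

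**Lemma 5.** *Suppose that $(Q_1,\dots,Q_m)$ is of type $(\rho_1,\dots,\rho_q)$, and let $\sigma=\sum_j\rho_j$. Then*

$$q\ge m,\qquad\sigma\ge\Lambda(m,n),\qquad\sigma\ge k\big(m-(q-m)k\big)\quad\text{for }k=1,\dots,n-1.\tag{12}$$

**Proof.** Write $Q_i=\sum_jc_{ij}R_j$ as in (7), and let $T_j=\{i:c_{ij}>0\}$. Since $Q_iv_i=0$ and all terms are positive semidefinite, $R_jv_i=0$ for $i\in T_j$. We first prove that

$$\sum_{j:\ i\in T_j,\ |T_j|\le k}\rho_j\ \ge\ k\qquad\text{for all }i\text{ and all }k=1,\dots,n-1.\tag{13}$$

Suppose that (13) fails for some $i$ and $k$. Then $v_i$ and the ranges of the matrices $R_j$ counted in (13) span a space of dimension at most $k$. Some unit vector $u$, supported on the first $k+1$ coordinates, is orthogonal to this space.

If $|T_j|\ge k+1$, then $R_j$ is a sum of matrices $hh^{\mathrm T}$ in which each $h$ is orthogonal to $k+1$ of the vectors $v_1,\dots,v_m$. By Lemma 4, $u^{\mathrm T}R_ju\le\operatorname{tr}R_j/(4n^2)$. Consequently,

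$$1=u^{\mathrm T}Q_iu=\sum_{j:\ |T_j|>k}c_{ij}\,u^{\mathrm T}R_ju\le\frac{\operatorname{tr}Q_i}{4n^2}<1.$$

This contradiction proves (13).

Fix $i$, and list the numbers $|T_j|$ with $i\in T_j$ in nondecreasing order, repeating each one $\rho_j$ times. By (13), the list has at least $n-1$ entries, and for $k\le n-1$ its $k$th entry is at most $\min\{k,m\}$. Hence

$$\sigma\ge\sum_{i=1}^m\ \sum_{j:\ i\in T_j}\frac{\rho_j}{|T_j|}\ge m\sum_{k=1}^{n-1}\frac1{\min\{k,m\}}=\Lambda(m,n).$$

Next, (13) with $k=1$ shows that every singleton occurs among the $T_j$. Thus $q\ge m$, and at most $q-m$ of the sets $T_j$ have two or more elements. The sets with $2\le|T_j|\le k$ therefore cover at most $(q-m)k$ indices. For every other index $i$, inequality (13) reads $\sum_{j:T_j=\{i\}}\rho_j\ge k$. Summing over these indices gives the last inequality in (12). □

**Theorem 2.** *Let $a_i=v_i$ be the points in (11), with arbitrary positive weights. Then every admissible formulation of $D$, or of the feasible set of (2), satisfies (12). In particular, it has at least $n-d+m\ln d+2m$ variables.*

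**Proof.** By Section 2, it suffices to treat $D$. The function $\|x-a_i\|$ is smooth near the origin, where its Hessian is $Q_i/\|v_i\|$. By Lemma 3, the tuple $(Q_1,\dots,Q_m)$ is of type $(n_1-2,\dots,n_q-2)$. Now apply Lemma 5 and $N\ge\sigma+2q$. □

The inequalities (12) hold however many linear constraints the formulation contains. To compare them with Theorem 1, consider the least nonlinear size of an admissible formulation of $D$ with at most $m+s$ nonlinear cones. Let $\sigma_s(m,n)$ be its maximum over all positions of the facilities, where $s=\infty$ means that the number of cones is unrestricted.

**Corollary 1.** *For all $m,n\ge2$, the following statements hold:*

(i) *$n-d+m\ln d\le\sigma_\infty(m,n)\le n-d+m\log_2d+2m$.*

(ii) *$\sigma_0(m,n)=m(n-1)$, which is the value attained in [15].*

(iii) *$\sigma_s(m,n)=\Theta\big(n+m\log d+m\min\{n,m/s\}\big)$ for every integer $s\ge1$, and the optimal worst-case number of variables has the same order.*

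(iv) *$\sigma_\infty(m,n)=\lceil\Lambda(m,n)\rceil$ if $n\le3$ or $m\le4$.*

**Proof.** Part (i) combines Theorems 1 and 2. Part (ii) follows from (12) with $q=m$ and $k=n-1$.

The upper bounds in (iii) are Theorem 1(ii). For the lower bound, note that $\Lambda(m,n)\ge\max\{n,m,m\ln d\}$. This suffices if $m/s<2$. If $m/s\ge2$, take $k=\min\{n-1,\lfloor m/(2s)\rfloor\}$ in (12). Then $\sigma\ge km/2\ge m\min\{n,m/s\}/8$.

For (iv), use (6). If $n=2$, singletons give $\sigma=m$. If $n=3$, taking pairs and at most one singleton as roots gives $\sigma=\lceil3m/2\rceil$. If $n\ge4$ and $m=2,3,4$, halving gives $\sigma=n-m+2$, $n-m+5$ and $n-m+8$, respectively. Each of these values equals $\lceil\Lambda(m,n)\rceil$. □

**Remark 2.** The logarithm is not needed for every affinely independent configuration. Let $m=n$, and let the $a_i$ be the coordinate unit vectors. With $\alpha_0=\beta_{m+1}=0$, the constraints

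$$\|(\alpha_{i-1};x_i)\|\le\alpha_i,\qquad\|(\beta_{i+1};x_i)\|\le\beta_i,\qquad\|(\alpha_{i-1};x_i-1;\beta_{i+1})\|\le t_i,$$

for $i=1,\dots,m$, describe $D$ with $\sigma\le4m$.

## 5. Extensions of the lower bounds

In this section, we first show that the lower bounds do not depend on retaining the individual distances as variables, and that they persist under perturbation of the facilities. Let

$$E=\{(x;t)\in\mathbb R^{n+m}:\Phi_\kappa(x)\le t_\kappa,\ \kappa=1,\dots,m\}$$

be the joint epigraph of the centrum objectives. A bound on the sum of the κ largest components of a vector is a finite system of linear inequalities. Hence every formulation of $D$ gives one of $E$ with the same nonlinear cones, and the bounds on $\sigma$ in Theorem 1 hold for $E$.

**Theorem 3.** *For any prescribed positive weights, there is a nonempty open set of configurations $(a_1,\dots,a_m)$ for which every admissible formulation of $E$, and hence of $D$ or $F$, satisfies (12).*

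**Proof.** Call a type *bad* if it violates (12). Lowering an entry $\rho_j>n$ to $n$ keeps a bad type bad and does not change the set of tuples of that type. A bad type has $q<m$ or $\sigma<m(n-1)$, so there are finitely many bad types with all entries at most $n$. By Lemmas 2 and 5, the tuple $(Q_1,\dots,Q_m)$ has an open neighborhood $\mathcal O$ that contains no tuple of a bad type.

Put $a_i=\delta^iv_i/\|v_i\|$ with $\delta>0$. For small $\delta$, the numbers $f_i(0)=\omega_i\delta^i$ are strictly decreasing. Thus $\Phi_\kappa=f_1+\cdots+f_\kappa$ near the origin, and

$$\frac{\delta^\kappa}{\omega_\kappa}\nabla^2\Phi_\kappa(0)=Q_\kappa+\sum_{i<\kappa}\frac{\omega_i}{\omega_\kappa}\delta^{\kappa-i}Q_i,\qquad\kappa=1,\dots,m.$$

Fix $\delta$ so small that the tuple on the left lies in $\mathcal O$. Both this property and the strict ordering of the positive numbers $f_i(0)$ persist when the $a_i$ are moved slightly. Lemma 3, applied with $g_\kappa=\Phi_\kappa$, shows that the type $(n_1-2,\dots,n_q-2)$ of any admissible formulation of $E$ is not bad. □

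We next consider $p$ new facilities $x_1,\dots,x_p\in\mathbb R^n$. Suppose that $x_l$ is linked to $m_l\ge2$ existing facilities of its own, and that $\mu$ distinct pairs of new facilities are linked to each other. Let $\widehat D$ be the set defined by bounding the length of each link by a separate variable, and put $d_l=\min\{m_l,n\}$.

**Theorem 4.** *For all positions of the existing facilities, $\widehat D$ has a formulation by second-order cones with*

$$\sigma\le\mu(n-1)+\sum_{l=1}^p\big(n-d_l+m_l\log_2d_l+2m_l\big).$$

*For suitable positions, every admissible formulation of $\widehat D$ has*

$$\sigma\ge\mu(n-1)+\sum_{l=1}^p\big(n-d_l+m_l\ln d_l\big).$$

**Proof.** For the upper bound, apply Theorem 1(i) to each new facility and use one cone $\mathcal K^{n+1}$ for each linked pair.

For the lower bound, choose distinct points $\bar x_1,\dots,\bar x_p$. Place the existing facilities of $x_l$ at $\bar x_l+v_i$, where the $v_i$ are given by (11) with $m=m_l$. Apply Lemma 3 to the link lengths at $(\bar x_1;\dots;\bar x_p)\in\mathbb R^{pn}$. In the resulting decomposition (7), the range of $R_j$ lies in the range of $H_i$ whenever $c_{ij}>0$.

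Let $e_l$ be the $l$th unit vector of $\mathbb R^p$. The Hessian of a link from $x_l$ to an existing facility has range in $e_l\otimes\mathbb R^n$. The Hessian of a link between $x_l$ and $x_{l'}$ has rank $n-1$ and range in $(e_l-e_{l'})\otimes\mathbb R^n$. Any two of these $p+\mu$ subspaces meet only at the origin. Hence each nonzero $R_j$ is used by at most one of the corresponding $p+\mu$ groups of links. Each linked pair contributes at least $n-1$ to $\sigma$, and by Lemma 5 the group of $x_l$ contributes at least $\Lambda(m_l,n)$. □

## 6. Comparison of sizes

Table 1 lists the number of variables for several problem dimensions tested in [15]. The fourth column is computed from (6) for the grouping in Theorem 1(i), and includes the $m$ variables of (4). The last column is the worst-case lower bound $\lceil\Lambda(m,n)\rceil+2m$ from Theorem 2.

**Table 1.** Number of variables in standard primal reformulations of (2)

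| $m$ | $n$ | Reformulation of [15] | Theorem 1(i) | Worst-case lower bound |
|---:|---:|---:|---:|---:|
| 50 | 1,000 | 50,100 | 1,484 | 1,274 |
| 100 | 1,000 | 100,200 | 2,070 | 1,618 |
| 1,000 | 10,000 | 10,002,000 | 23,974 | 18,485 |
| 2,000 | 6,000 | 12,004,000 | 35,950 | 24,356 |
| 4,000 | 1,000 | 4,008,000 | 59,896 | 37,938 |

For these dimensions, the new reformulation is about 34 to 417 times smaller than that of [15], and it is within a factor of 1.6 of the lower bound. These are counts of variables only. We have not run timing experiments, and the new reformulation requires the orthogonal factorizations of Algorithm 1 as a preprocessing step.

## 7. Conclusions

We have shown that the constraints of the Euclidean κ-centrum problem have an exact second-order cone formulation of size $O(n+m\log\min\{m,n\})$, and that this order is optimal in the worst case among admissible formulations. We have also determined how the optimal size depends on the number of cones. Since the construction describes the set $D$, it applies equally to the 1-median, 1-center and convex ordered median problems.

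Our lower bounds do not cover semidefinite formulations, approximate formulations, or formulations of the epigraph of $\Phi_\kappa$ for one fixed κ. The exact coefficient of $m\ln d$, which lies between $1$ and $1/\ln2$, is also left undetermined.
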